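# Robust Invariance up to a Margin for Linear Systems with Shared Constraints: Linear-Size Implicit Sets and a Population-Independent Broadcast Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ heterogeneous discrete-time linear systems with decoupled dynamics, local polytopic constraints and $M$ shared linear constraints on population averages. Each system has a private disturbance, all share a common disturbance with $K$ values, and both are measurable. We show that the maximal robust controlled invariant set is cut out by local constraints and by sums of single-system functions. Given a disturbance margin $\delta$ and a margin $\varepsilon$ in the shared constraints, both in normalized units, we construct a closed-form implicit invariant set containing every state that is safe with these margins. For fixed margins, $M$, $K$ and local complexity, its size is linear in $N$. A coordinator can keep these states safe by broadcasting $(m/\delta\varepsilon)^{O(1/\delta)}\log(2MK)$ bits per step, independently of $N$, where $m$ bounds the local input dimension. For $m\ge\delta^{-2}$, the exponent $1/\delta$ is optimal up to a constant factor, even with one shared inequality. Under the Exponential Time Hypothesis, a doubly exponential dependence of the running time on $1/\delta$ is also unavoidable when the local dimensions may grow polynomially in $1/\delta$.

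## I. Introduction

A fleet of batteries, buildings or vehicles is safe when each member respects its own limits and the fleet respects shared ones, such as the capacity of a feeder. The states from which this can be guaranteed forever form the Maximal Robust Controlled Invariant Set (RCIS). Two questions arise as the number $N$ of members grows. Can this set be approximated at a cost proportional to $N$? And how much must a coordinator tell the members to keep them safe?

The classical iteration [1] and its terminating variants [2] manipulate polytopes in the joint state space. Implicit RCISs avoid projections, but the construction in [3] is only weakly complete under disturbances. Liu, Anevlavis, Ozay and Tabuada [4] obtain larger sets by letting a Mealy machine react to the disturbance. Their machine reads the vertices of the disturbance set. If every member is disturbed independently, there are at least $2^N$ vertices, and their tree machine of depth $L$ has at least $2^{NL}$ states.

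Compositional methods scale by restricting the sets or the controllers, for example to separable sets [5], linear distributed policies [6] or battery models [7]. Counting methods [8], [9] exploit symmetry among similar members. To our knowledge, no earlier method gives an arbitrary heterogeneous population an RCIS of size linear in $N$ that competes with all centralized nonlinear controllers.

For communication, the closest result is due to Cummings et al. [10]. In a static separable convex program, it suffices to broadcast one price per shared constraint. For safety under persistent disturbances, we show that the message length can be bounded independently of $N$, but must be exponential in the inverse disturbance margin in the worst case.

Our approach moves the tree of [4] from the controller to the dual side. There it branches over prices instead of joint disturbances. For the populations defined in Section II, our contributions are as follows:

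1) We describe the Maximal RCIS exactly by local constraints and additively separable inequalities (Theorem 2).

2) Up to margins, we give a closed-form implicit RCIS whose size is linear in $N$ when the other parameters are fixed (Theorem 3). We also give a safe controller whose broadcast rate is independent of $N$ (Theorem 4).

3) We show that the worst-case rate is $m^{\Theta(1/\delta)}$ for $m\ge\delta^{-2}$, one shared inequality, a constant shared margin and $K\le m^3$. In fixed local dimension we prove the weaker lower bound $2^{\Omega(\delta^{-1/8})}$ (Theorem 5).

4) Under the Exponential Time Hypothesis (ETH), we determine the running time of the associated decision problem up to the constant in its top exponent, for local dimensions polynomial in $1/\delta$ (Theorem 6).

The constants are very large, so these results concern scaling and are not a ready numerical method.

Several ingredients come from elsewhere. Price decompositions are standard for weakly coupled dynamic programs [11], and trees of size independent of the state space appear in sparse sampling [12]. Our one-step argument combines no-regret play [13] with the volume argument of [14]. The passage to infinite horizon uses the behavior of backward reachable sets under Minkowski sums, as in [15, Lemma 1]. The lower bounds use the polynomial checks of interactive proofs [16], [17] and the idea of replacing randomness by betting [18].

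Section II sets up the problems. Section III introduces price trees, and Section IV constructs the implicit RCIS and the controller. Section V gives the lower bounds, and Section VI concludes. All proofs are in the Appendix.

**Notation:** Distances and Lipschitz constants refer to the $\infty$-norm, whose unit ball is $\mathbb B$. Sums of sets are Minkowski sums, and $\mathbf{CH}$ denotes the convex hull. A function *varies by at most 2* if its values lie in an interval of length 2. An *implicit description* of a set is a system of linear inequalities whose solution set projects onto it.

## II. Preliminaries

A *population* consists of the subsystems

$$x_i^+=A_ix_i+B_iu_i+E_iw+d_i,\qquad i=1,\dots,N. \tag{1}$$

Each private disturbance $d_i$ ranges over a nonempty polytope $D_i$, independently of the others. The common disturbance $w$ ranges over a finite set $W$ with $K\ge1$ elements. Both are *measurable*, meaning that the input may depend on their current values. We write $x,u,d$ for the stacked vectors.

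**Definition 1 (Safe pair).** A pair $(x,u)$ is *safe* if $(x_i,u_i)\in S_i$ for all $i$ and

$$G(x,u):=\max_{1\le j\le M}\ \sum_{i=1}^N\omega_i\,g_{ij}(x_i,u_i)\le0. \tag{2}$$

Here the $S_i$ are nonempty polytopes, the $g_{ij}$ are affine, and the weights $\omega_i\ge0$ sum to one.

**Definition 2 (RCIS with margins).** Let $\delta,\varepsilon\ge0$, $D_i^\delta=D_i+\delta\mathbb B$ and $D^\delta=\prod_iD_i^\delta$. A set $C$ is an *RCIS with margins* $(\delta,\varepsilon)$ if, for all $x\in C$, $w\in W$ and $d\in D^\delta$, there is an input $u$ with

$$(x_i,u_i)\in S_i\ \text{ for all }i,\qquad G(x,u)\le-\varepsilon,\qquad x^+\in C.$$

The union of all such sets is again one, denoted by $C^{\delta,\varepsilon}$. The case $\delta=\varepsilon=0$ defines an RCIS and the Maximal RCIS $C_{max}$.

**Definition 3 (Broadcast controller).** At each time $t$, a coordinator sees all states and disturbances up to time $t$. It sends one symbol from a fixed finite alphabet to all subsystems. Subsystem $i$ then chooses $u_i(t)$ from the symbols received and the values of $x_i,d_i,w$ up to time $t$. All maps are deterministic and otherwise arbitrary. The *rate* is the base-2 logarithm of the alphabet size. The controller is *safe from* $x(0)$ if $(x(t),u(t))$ is safe for all $t$ and all disturbance sequences in $W\times D^0$.

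### A. Problem Setup

Let $X_i^0$ be the projection of $S_i$ onto the state coordinates.

**Assumption 1:** Each $X_i^0$ has diameter at most 2, and each $g_{ij}$ varies by at most 2 on $S_i$.

This assumption holds throughout. It can always be met by rescaling, and it fixes the units of the margins. Thus $\delta$ is relative to the range of a local state, and $\varepsilon$ is relative to the total swing that the population can produce. We assume neither controllability nor stability, and individual weights need not be small.

Each subsystem has at most $n$ states and $m\ge1$ inputs. Each $S_i$ is given by at most $\nu$ inequalities, and each $D_i$ by at most $\nu$ points.

**Problem 1:** Given $\delta,\varepsilon>0$, find a small implicit description of an RCIS containing $C^{\delta,\varepsilon}$.

**Problem 2:** Determine the rate that a broadcast controller needs in order to be safe from the states in $C^{\delta,\varepsilon}$.

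## III. Separable Description of the Maximal RCIS

Fix $\delta\ge0$. We first treat the local constraints one subsystem at a time. For $t\ge1$, define

$$\begin{aligned}U_i^t(x_i,w,d_i)&=\{u_i\mid(x_i,u_i)\in S_i,\ x_i^+\in X_i^{t-1}\},\\ X_i^t&=\{x_i\mid U_i^t(x_i,w,d_i)\neq\emptyset\ \text{ for all }w\in W,\ d_i\in D_i^\delta\}.\end{aligned} \tag{3}$$

Let $X^t$ and $U^t(x,w,d)$ be the products of these sets over $i$.

**Definition 4 (Price tree).** Fix an integer $s\ge3$ and let $\mathcal T_0=\emptyset$. For $t\ge1$, define

$$\mathcal L_t=\{1,\dots,M\}\sqcup\mathcal T_{t-1},\qquad \mathcal T_t=W\times\mathcal L_t^{\,s}.$$

An element $\tau=(w,\lambda_1,\dots,\lambda_s)$ of $\mathcal T_t$ is a *price tree*. Its *value* for subsystem $i$ at $x_i\in X_i^t$ is

$$V_i^\tau(x_i)=\max_{d_i\in D_i^\delta}\ \min_{u_i\in U_i^t(x_i,w,d_i)}\ \frac1s\sum_{r=1}^sf_i^{\lambda_r}, \tag{4}$$

where $f_i^\lambda=g_{ij}(x_i,u_i)$ if $\lambda=j$, and $f_i^\lambda=V_i^\lambda(x_i^+)$ if $\lambda\in\mathcal T_{t-1}$.

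A price tree describes a random tariff. After the subsystem acts, one of the $s$ children is drawn. The subsystem is then either charged for its contribution to constraint $j$, or it continues under a subtree. The value $V_i^\tau$ is its optimal worst-case expected bill, and it involves no other subsystem.

**Example 1.** Consider storage units $x_i^+=x_i+u_i+d_i$ with $x_i,u_i\in[0,1]$ and $d_i\in[-e_i,0]$, where $0\le e_i\le1$. The shared constraint is $\sum_i\omega_i(u_i-c)\le0$. Take $\delta=0$ and $s=4$, and omit $w$. The trees $\tau_1=(1,1,1,1)$ and $\tau_2=(1,1,\tau_1,\tau_1)$ have values

$$V_i^{\tau_1}=\max\{0,e_i-x_i\}-c,\qquad V_i^{\tau_2}=\tfrac12\max\{0,2e_i-x_i\}-c.$$

The inequalities $\sum_i\omega_iV_i^\tau\le0$ say that the supply covers the worst shortfall over one step and over two steps. ∎

**Proposition 1.** *The sets $X_i^0\supseteq X_i^1\supseteq\cdots$ are possibly empty polytopes. For $\tau\in\mathcal T_t$, the function $V_i^\tau$ is convex, piecewise affine and varies by at most 2. With $\kappa=(2K+s+3)\nu2^n$, its epigraph over $X_i^t$ has an implicit description with at most $\nu\kappa^t$ inequalities, written directly from the data. Moreover, $|\mathcal T_t|\le(2MK)^{s^t}$.*

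Set $J_0=-\infty$. For $t\ge1$, $x\in X^t$ and $u\in U^t(x,w,d)$, define

$$J_t(x)=\max_{\tau\in\mathcal T_t}\sum_i\omega_iV_i^\tau(x_i),\qquad \Phi_t(x,u,w,d)=\max\{G(x,u),J_{t-1}(x^+)\}.$$

The next theorem shows that $J_t$ satisfies the dynamic programming recursion of the whole population, with an error independent of $N$.

**Theorem 1.** *Let $\eta=3\sqrt{m\ln s/s}$. There are maps $o_i^\tau$, each built from the model of subsystem $i$ alone, such that the following hold for all $t\ge1$ and $x\in X^t$.*

*(a) Some $(w,d)\in W\times D^\delta$ satisfies $\Phi_t(x,u,w,d)\ge J_t(x)$ for all $u\in U^t(x,w,d)$.*

*(b) For every $(w,d)\in W\times D^\delta$, there is a tree $\tau\in\mathcal T_t$ such that the inputs $u_i=o_i^\tau(x_i,d_i)$ satisfy $u\in U^t(x,w,d)$ and $\Phi_t(x,u,w,d)\le J_t(x)+\eta$.*

Letting the depth and the branching grow gives an exact description, which also holds without margins.

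**Theorem 2.** *Let $\delta,\varepsilon\ge0$. A state $x$ belongs to $C^{\delta,\varepsilon}$ if and only if, for all $t\ge1$, $s\ge3$ and $\tau\in\mathcal T_t$,*

$$x\in X^t\quad\text{and}\quad\sum_i\omega_iV_i^\tau(x_i)\le-\varepsilon.$$

## IV. Closed-Form Construction and Broadcast Control

### A. The Implicit RCIS

A finite selection of the inequalities in Theorem 2 need not define an invariant set. We restore invariance by averaging sets with staggered horizons. For $\delta,\varepsilon\in(0,1/2]$, fix

$$L=\lceil2/\delta\rceil+1,\qquad s=\lceil81m^2L^4/\varepsilon^4\rceil, \tag{5}$$

and define

$$C_t=\{x\in X^t\mid J_t(x)\le-\varepsilon t/L\},\qquad C=\frac1L(C_1+\dots+C_L). \tag{6}$$

**Theorem 3.** *For $\delta,\varepsilon\in(0,1/2]$, the set $C$ is a convex RCIS, and*

$$C^{\delta,\varepsilon}\subseteq C\subseteq C_{max}.$$

*It has a closed-form implicit description with at most $\Gamma N$ inequalities, where*

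$$\Gamma=2n+2L\nu\kappa^L(2MK)^{s^L}$$

*is independent of $N$.*

**Corollary 1.** *Suppose that $C^{\delta_0,\varepsilon_0}\ne\emptyset$ for some $\delta_0,\varepsilon_0\in(0,1/2]$. For $\alpha\in(0,1]$, the set $C$ built with margins $(\alpha\delta_0,\alpha\varepsilon_0)$ is within Hausdorff distance $2\alpha$ of $C_{max}$.*

*Remark 1.* By convexity, $C$ remains an RCIS when $w$ ranges over $\mathbf{CH}(W)$. Also, the one-step delay of [4, Theorem 4] acts on each subsystem separately. Hence Theorem 3 yields RCISs for non-measurable disturbances too. In that case the stored input counts as a state, so Assumption 1 and the margin $\delta$ apply to it.

### B. The Controller

The proof of Theorem 3 represents the state as an average of $L$ virtual copies. Each subsystem stores its own components of these copies, and the coordinator announces one price tree per copy.

**Theorem 4.** *For $\delta,\varepsilon\in(0,1/2]$, there is a broadcast controller that is safe from every state in $C^{\delta,\varepsilon}$ and has rate at most*

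$$2s^L\log_2(2MK)=\Big(\frac m{\delta\varepsilon}\Big)^{O(1/\delta)}\log_2(2MK).$$

*Subsystem $i$ stores $L$ vectors of its own state dimension. Its control law does not depend on $N$ or on the other subsystems' models.*

## V. Lower Bounds

The exponent in Theorem 4 cannot be improved in general. There are populations of exponential size in which the message must be proportional to the number of members.

**Theorem 5.** *In each case below there is a population with $M=1$, equal weights and $A_i^2=0$, such that $C^{\delta,1/128}\neq\emptyset$ and every broadcast controller that is safe from some state has rate at least $N/128$.*

*(a) For $0<\delta\le1/8000$ and every integer $m\ge\delta^{-2}$: the subsystems have at most $m$ inputs and $m^3$ states, $K\le m^3$, and*

$$N=4\lfloor\sqrt m\rfloor^{\lfloor1/(8000\delta)\rfloor}.$$

*(b) For all sufficiently small $\delta>0$: the subsystems have at most 4 inputs and 16 states, $K\le1/\delta$, and $N=2^{\Theta(\delta^{-1/8})}$.*

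In the regime of (a), Theorems 4 and 5 show that the worst-case rate over all population sizes is $m^{\Theta(1/\delta)}$.

For the next result, recall that ETH [19] asserts that, for some $c>0$, 3-SAT on $v$ variables cannot be decided in time $O(2^{cv})$.

**Theorem 6.** *Consider populations with rational data and a rational margin $\delta\in(0,1/2]$, with $M=1$ and $n,m,K,\log_2\nu\le\delta^{-5}$. The cases $C^{\delta,\delta}\ne\emptyset$ and $C_{max}=\emptyset$ can be distinguished in time*

$$2^{(1/\delta)^{O(1/\delta)}}\cdot\mathrm{poly}(\text{input length}).$$

*Under ETH, $O(1/\delta)$ cannot be replaced by $o(1/\delta)$.*

Both theorems rest on one construction. It lets a single aggregate inequality test whether specified pairs of subsystems hold the same bit.

### A. From Games to Populations

**Definition 5 (Checking game).** Fix $H\ge2$ and finite sets $Z$, $\mathbb F$ and $\Delta$. A *common symbol* is an element of $\{0,\dots,H\}\times Z\times\mathbb F$. Its components are called the *phase*, the *digit* and the *verdict*.

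In step $h=0,\dots,H$, an adversary announces a common symbol $w(h)$ of phase $h$. It also gives a private symbol $d_i(h)\in\Delta$ to each of finitely many *testers*. For $h\ge2$, the digit is drawn uniformly and independently at the start of the step, and the adversary chooses everything else.

For each $h\ge1$, a tester has a *check*, which is a condition on $(w(h-1),d_i(h-1),w(h),d_i(h))$. Every check includes the condition that the two phases are $h-1$ and $h$. Some testers are *receivers*, whose first check has two versions, 0 and 1. After step 0, a defender selects one version for each receiver.

A tester *survives* if it passes all its checks. The game has *value at most* $\theta$ if, after every step 0, some selection keeps the expected fraction of survivors at most $\theta$ against every adversary.

Given a game, $\theta\in[0,1]$, $\delta\in(0,1/4]$ and $\varepsilon>0$, we build a population. It has one subsystem per tester and equally many *banks*, all of weight $1/N$.

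Encode the symbols as vectors with entries in $[0,1]$. Let $\xi_i(t)$ consist of $u_i(t)$ and the encoded private and common symbols at time $t$. Banks have no private symbol. Each subsystem is the delay line

$$x_i(t+1)=(\xi_i(t),\xi_i(t-1)).$$

This has the form (1) with $A_i^2=0$. For a tester, $D_i$ is the convex hull of the encoded private symbols, placed in the appropriate coordinates. For a bank, $D_i=\{0\}$.

A tester has the input $(\pi,\rho,y_0,y_1)$. A bank has an input $\beta\in\mathbb R^Z$, whose entries have mean $\bar\beta$. Below, unprimed letters refer to the first block of the state and primed letters to the second. We impose the following rules.

| Subsystem | Premise on the stored symbols | Conclusion |
|---|---|---|
| tester other than a receiver | check 1 holds | $\pi\ge1$ |
| receiver | version $v$ of check 1 holds | $\pi\ge y_v'$ |
| any tester | check $h$ holds, $1<h<H$ | $\pi\ge\pi'$ |
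| any tester | check $H$ holds | $\rho\ge\pi'$ |
| any tester | always | $y_0+y_1\ge1$ |
| bank | phases $0,1$ | $\bar\beta\le\theta$ |
| bank | phases $h-1,h$ with $h\ge2$, and new digit $z$ | $\bar\beta\le\beta'[z]$ |

Each conclusion has the form $\psi\le0$. Here $\psi$ is affine and 2-Lipschitz, and $\psi\le1$ when the stored inputs lie in $[0,1]$.

We say that the encoding has *sensitivity* $\Lambda$ if each premise is a union of conditions $\mu=0$. Each $\mu$ must be an affine $\Lambda$-Lipschitz function of the encoded symbols that takes values in $\{0\}\cup[1,\infty)$ on symbols. The set $S_i$ is defined by all the resulting inequalities

$$\psi\le\mu+\sigma,\qquad\sigma=2\delta(\Lambda+2), \tag{7}$$

and by confining every state and input coordinate to $[-1/2,3/2]$. The only shared constraint is

$$\frac1N\Big(\sum_{\text{testers}}\rho-\sum_{\text{banks}}\bar\beta\Big)\le\varepsilon+2\delta. \tag{8}$$

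Assumption 1 holds. Intuitively, the banks make fair bets on the next digit and must finally pay for the survivors.

**Proposition 2.** *(a) If the game has value at most $\theta$, then $C^{\delta,\varepsilon}\neq\emptyset$.*

*(b) Suppose that a deterministic causal controller is safe from $x(0)$. Fix the symbols of step 0 and apply them at time 0. Suppose that the adversary can continue so that, for all digits, every tester passes all checks, with receiver $i$ passing version $v_i$. Let $r_i$ be the input $y_{v_i}$ chosen at time 0 if $i$ is a receiver, and let $r_i=1$ otherwise. Then the mean of $r_i$ over the testers is at most $\theta+3H\sigma+2\varepsilon$.*

### B. The Polynomial Game

Let $\mathbb F$ be a field with $p=2^e\ge4$ elements, let $I\subseteq\mathbb F$ have $b\ge2$ elements, and let $T\ge1$. Set $Z=\mathbb F$ and $H=T+1$.

Each tester carries $k\le3$ *chains*, and each chain has an *address* $\alpha\in I^T$. A private symbol assigns to each chain a univariate polynomial over $\mathbb F$ of degree less than $b$. Let $q_h$ be the polynomial that a chain receives in step $h$, and let $a_h$ be the digit of step $h+1$.

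The *claim* of the chain is $q_1(\alpha_1)$. The chain is *consistent* if

$$q_{h+1}(\alpha_{h+1})=q_h(a_h)\quad(1\le h<T),\qquad q_T(a_T)=\text{the verdict of step }H. \tag{9}$$

These equations, for all chains of a tester, form its checks $2,\dots,H$. The first check depends on the application.

**Lemma 1.** *(a) For every $c:I^T\to\{0,1\}$, the adversary can ensure that, for all digits, every chain is consistent and claims the value of $c$ at its address.*

*(b) Fix steps 0 and 1. Against any adversary, two chains with the same address and different claims are both consistent with probability at most $Tb/p$.*

The *table encoding* represents common symbols by unit vectors. It represents a polynomial $q$ by the $p\times p$ array whose $(a,v)$ entry is the indicator of $q(a)=v$.

Every premise we use is a union of conditions that prescribe the two common symbols and at most six polynomial values. For such a condition, let $\mu$ be the sum of the corresponding terms $1-(\text{entry})$. Hence the table encoding has

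$$\Lambda=8,\qquad\sigma=20\delta,\qquad K=(T+2)p^2, \tag{10}$$

with at most $p$ inputs and $13Tp^2$ states per subsystem.

## VI. Conclusion

For linear systems coupled only through constraints on averages, price trees describe the Maximal RCIS exactly. Up to margins, and with the other parameters fixed, they give an implicit RCIS of size linear in $N$ and a broadcast rate independent of $N$. The steep dependence on the disturbance margin is inherent when the local dimensions may grow polynomially in $1/\delta$.

In fixed local dimension, with $M=1$, constant $\varepsilon$ and $K\le1/\delta$, a gap remains between the rates $2^{\Omega(\delta^{-1/8})}$ and $2^{O(\delta^{-1}\log\delta^{-1})}$. Our results do not cover coupled dynamics, and our lower bounds use a common disturbance.

## Appendix

**Proof of Proposition 1.** Nesting follows by induction from $X_i^1\subseteq X_i^0$. We prove the other claims by induction as well, together with the bound $\nu\kappa^t$ for an implicit description of $X_i^t$. The set $X_i^0$ needs $\nu$ inequalities.

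The set $D_i^\delta$ is the convex hull of at most $\nu'=\nu2^n$ points. For fixed $w$, the pairs $(x_i,d_i)$ with $U_i^t\neq\emptyset$ form a convex set, on which the minimum in (4) is a convex function. Therefore $d_i$ may be restricted to these $\nu'$ points in (3) and (4).

To describe $X_i^t$, introduce one input for each $w$ and each point, and require $(x_i,u_i)\in S_i$ and $x_i^+\in X_i^{t-1}$. This takes at most $2K\nu'\cdot\nu\kappa^{t-1}$ inequalities.

To impose $V_i^\tau(x_i)\le v$ as well, introduce for each point an input and scalars $v_1,\dots,v_s$. Require

$$u_i\in U_i^t,\qquad f_i^{\lambda_r}\le v_r\quad(1\le r\le s),\qquad \frac1s\sum_rv_r\le v.$$

This adds at most $(s+3)\nu'\cdot\nu\kappa^{t-1}$ inequalities, for a total of at most $\nu\kappa^t$. In particular, the epigraph is a polyhedron.

Each $f_i^{\lambda_r}$ takes values in an interval of length 2. The function $V_i^\tau$ takes values in the average of these intervals.

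Finally, $|\mathcal L_{t+1}|=M+K|\mathcal L_t|^s\le2K|\mathcal L_t|^s$, so $2K|\mathcal L_{t+1}|\le(2K|\mathcal L_t|)^s$. Since $|\mathcal L_1|=M$, we obtain $|\mathcal T_t|\le|\mathcal L_{t+1}|\le(2MK)^{s^t}$. ∎

The next lemma is the standard regret bound for continuous exponential weights. We include its proof.

**Lemma 2.** *Let $U$ be a nonempty compact convex set of dimension at most $m$, with normalized Lebesgue measure $\mathrm{vol}$ in its affine hull. Let $f_1,\dots,f_s$, with $s\ge3$, be continuous convex functions on $U$ that vary by at most 2. Put $\zeta=\sqrt{2m\ln s/s}$. Let $u^r$ be the mean of the probability measure with density proportional to $\exp(-\zeta\sum_{l<r}f_l)$. Then*

$$\frac1s\sum_rf_r(u^r)\le\min_{u\in U}\frac1s\sum_rf_r(u)+\eta.$$

*Proof.* Let $Q_r=\int\exp(-\zeta\sum_{l\le r}f_l)\,d\mathrm{vol}$, so that $Q_0=1$. Hoeffding's lemma [20] gives $\ln\mathbb E e^{-\zeta Y}\le-\zeta\,\mathbb EY+\zeta^2/2$ when $Y$ varies by at most 2. With Jensen's inequality, this yields

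$$\ln(Q_r/Q_{r-1})\le-\zeta f_r(u^r)+\zeta^2/2.$$

Let $u^*$ minimize $\sum_rf_r$. The set $(1-1/s)u^*+U/s$ has measure at least $s^{-m}$. By convexity, $\sum_rf_r\le\sum_rf_r(u^*)+2$ on this set. Hence

$$\ln Q_s\ge-m\ln s-\zeta\Big(\sum_rf_r(u^*)+2\Big).$$

Combining the two bounds gives

$$\sum_r\big(f_r(u^r)-f_r(u^*)\big)\le2+\frac{m\ln s}\zeta+\frac{s\zeta}2=2+\sqrt{2ms\ln s}\le s\eta.\qquad∎$$

**Proof of Theorem 1.** By definition,

$$\Phi_t=\max_{\lambda\in\mathcal L_t}\sum_i\omega_if_i^\lambda. \tag{11}$$

(a) Choose $\tau=(w,\lambda_1,\dots,\lambda_s)$ attaining $J_t(x)$, and choose each $d_i$ attaining the maximum in (4). For every $u\in U^t(x,w,d)$, the maximum in (11) is at least the average over $\lambda_1,\dots,\lambda_s$. That average is at least $\sum_i\omega_iV_i^\tau(x_i)=J_t(x)$.

(b) Given $\tau=(w,\lambda_1,\dots,\lambda_s)$, $x_i$ and $d_i$, apply Lemma 2 on $U_i^t(x_i,w,d_i)$ to the functions $u_i\mapsto f_i^{\lambda_r}$. This gives points $u_i^1,\dots,u_i^s$. Define

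$$o_i^\tau(x_i,d_i)=\frac1s\sum_ru_i^r\in U_i^t(x_i,w,d_i).$$

Now fix $x,w,d$ and suppress them in the notation. The point $u_i^r$ depends only on the labels $\lambda_1,\dots,\lambda_{r-1}$. We can therefore choose the labels in order, with $\lambda_r$ attaining the maximum in (11) at $u^r=(u_i^r)_i$.

Let $\tau$ be the resulting tree and let $u=\frac1s\sum_ru^r$. Convexity of $\Phi_t$ in $u$, Lemma 2 and (4) give

$$\Phi_t(u)\le\frac1s\sum_r\Phi_t(u^r)=\sum_i\omega_i\,\frac1s\sum_rf_i^{\lambda_r}(u_i^r)\le\sum_i\omega_i\big(V_i^\tau(x_i)+\eta\big)\le J_t(x)+\eta.\qquad∎$$

**Proof of Theorem 2.** Fix $s$. We show by induction that $C^{\delta,\varepsilon}\subseteq X^t$ and that $J_t\le-\varepsilon$ on $C^{\delta,\varepsilon}$. This is clear for $t=0$.

Let $t\ge1$ and $x\in C^{\delta,\varepsilon}$. By invariance and the induction hypothesis, every $(w,d)\in W\times D^\delta$ admits an input $u\in U^t(x,w,d)$ with $\Phi_t\le-\varepsilon$. Hence $x\in X^t$, and Theorem 1(a) gives $J_t(x)\le-\varepsilon$.

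For the converse, let $\gamma>0$ and $\Omega_0(\gamma)=X^0$. Let $\Omega_t(\gamma)$ be the set of states $x$ for which every $(w,d)\in W\times D^\delta$ admits an input with

$$(x_i,u_i)\in S_i\ \text{ for all }i,\qquad G(x,u)\le-\varepsilon+\gamma,\qquad x^+\in\Omega_{t-1}(\gamma). \tag{12}$$

These sets are compact, and they shrink as $t$ increases or $\gamma$ decreases. By Theorem 1(b) and induction on $t$,

$$\{x\in X^t\mid J_t(x)+t\eta\le-\varepsilon+\gamma\}\subseteq\Omega_t(\gamma).$$

Since $\eta\to0$ as $s\to\infty$, every state satisfying the conditions of the theorem lies in $\Omega=\bigcap_{t\ge1}\Omega_t(1/t)$.

Fix $x\in\Omega$ and $(w,d)$. The sets of inputs satisfying (12) with $\gamma=1/t$ are nonempty, compact and nested in $t$. A common point satisfies the local constraints, $G\le-\varepsilon$ and $x^+\in\Omega$. Thus $\Omega$ is an RCIS with margins $(\delta,\varepsilon)$, and $\Omega\subseteq C^{\delta,\varepsilon}$. ∎

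**Proof of Theorem 3.** Since $\ln s\le\sqrt s$, the choice (5) gives $\eta\le3\sqrt m\,s^{-1/4}\le\varepsilon/L$. Put $C_0=X^0$. Theorem 1(b) then has the following consequence.

$(*)$ For $1\le t\le L$, $z\in C_t$ and $(w,d)\in W\times D^\delta$, some price tree in $\mathcal T_t$ yields an input $u$ such that $(z,u)$ is safe and the successor lies in $C_{t-1}$.

Let $x=\frac1L\sum_{t=1}^Lz^t$ with $z^t\in C_t$, and let $(w,d)\in W\times D^0$. First apply $(*)$ to $z^1$ with the disturbance $(w,d)$. This gives an input $u^1$ and a successor $y^1\in X^0$. Define

$$\hat d=d+\frac{y^1-z^L}{L-1}. \tag{13}$$

Both $y^1$ and $z^L$ lie in $X^0$, and $2/(L-1)\le\delta$. Hence $\hat d\in D^\delta$.

For $t=2,\dots,L$, apply $(*)$ to $z^t$ with the disturbance $(w,\hat d)$. This gives inputs $u^t$ and successors $y^t\in C_{t-1}$.

Set $u=\frac1L\sum_tu^t$. The pair $(x,u)$ is safe by convexity. Linearity and (13) give $\sum_{t=1}^Ly^t=Lx^++y^1-z^L$. Therefore

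$$x^+=\frac1L\big(y^2+\dots+y^L+z^L\big)\in\frac1L(C_1+\dots+C_{L-1}+C_L)=C. \tag{14}$$

Thus $C$ is an RCIS, and it is convex because each $C_t$ is. By Theorem 2, every $C_t$ contains $C^{\delta,\varepsilon}$, so $C$ does too.

An implicit description of $C$ consists of $x=\frac1L\sum_tz^t$ and, for all $1\le t\le L$ and $\tau\in\mathcal T_t$,

$$z_i^t\in X_i^t,\quad V_i^\tau(z_i^t)\le v_i^\tau\quad(1\le i\le N),\qquad\sum_i\omega_iv_i^\tau\le-\varepsilon t/L.$$

By Proposition 1, this takes at most $2nN+\sum_t|\mathcal T_t|(N\nu\kappa^t+1)\le\Gamma N$ inequalities. ∎

**Proof of Corollary 1.** The set $(1-\alpha)C_{max}+\alpha C^{\delta_0,\varepsilon_0}$ is an RCIS with margins $(\alpha\delta_0,\alpha\varepsilon_0)$. Indeed, write a disturbance as $d+\alpha e$ with $d\in D^0$ and $\|e\|\le\delta_0$. Apply $d$ to the first component and $d+e$ to the second, and combine their inputs with weights $1-\alpha$ and $\alpha$.

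By Theorem 3, this set lies in $C\subseteq C_{max}$. The claim follows because $X^0$ has diameter at most 2. ∎

**Proof of Theorem 4.** Subsystem $i$ initializes $z_i^t=x_i(0)$ for $1\le t\le L$. Then $z^t\in C_t$ whenever $x(0)\in C^{\delta,\varepsilon}$.

At each time, the coordinator carries out the step in the proof of Theorem 3 and broadcasts the $L$ trees used. Subsystem $i$ computes $u_i^1$ and $y_i^1$ using $o_i^\tau$. It then computes $\hat d_i$ from (13), followed by the remaining $u_i^t$ and $y_i^t$. It applies the mean of the $u_i^t$ and replaces its stored vectors by $(y_i^2,\dots,y_i^L,z_i^L)$.

By (14), the representation of the state is preserved, so the controller is safe. By Proposition 1, the rate is at most

$$\sum_{t=1}^Ls^t\log_2(2MK)\le2s^L\log_2(2MK).\qquad∎$$

**Proof of Proposition 2.** (a) First consider disturbance sequences made of encoded symbols. Say that a play is *in progress at step $h$* if the last $h+1$ phases are $0,1,\dots,h$. The default inputs are $\pi=\rho=0$, $(y_0,y_1)=(1,0)$ and $\beta=0$. When a play is in progress, we change them as follows.

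- At step 0, each receiver sets $(y_0,y_1)$ to the indicator of the defender's selection.
- At step $h$ with $1\le h<H$, each tester sets $\pi$ to the indicator that it has passed all checks so far. Each bank sets $\beta[z]$ to the largest expected fraction of survivors that the adversary can achieve from this position, given that the next digit is $z$.
- At step $H$, each tester sets $\rho$ to its survival indicator. Each bank sets every entry of $\beta$ to the fraction of survivors.

These inputs lie in $[0,1]$ and depend only on the symbols at the last $H+1$ times.

We verify the rules. The inequality $y_0+y_1\ge1$ always holds. Every other premise requires consecutive phases $h-1,h$. In that case a play is in progress at both times or at neither, and the latter forces $h\ge2$.

If no play is in progress, then $\pi'=0$ and $\beta=\beta'=0$, so the conclusions hold. If a play is in progress, the tester rules hold by construction. The number $\bar\beta$ is then the value of the position after the adversary's latest move. It is at most $\theta$ when $h=1$, and at most $\beta'[z]$ for the realized digit $z$ when $h\ge2$.

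Thus $\psi\le\mu$ always, since either $\mu=0$ and $\psi\le0$, or $\psi\le1\le\mu$. The left side of (8) is zero at step $H$ of a play and is nonpositive otherwise.

Let $Y$ be the finite set of states that these inputs produce along two-sided infinite symbol sequences. By taking convex combinations of inputs, we can keep $\mathbf{CH}(Y)$ invariant for disturbances in $W\times D^0$. The inequalities just proved hold on $\mathbf{CH}(Y)$.

Now add to $\mathbf{CH}(Y)$ all errors of size at most $\delta$ in the first blocks and at most $2\delta$ in the second blocks. Because each $A_i$ is a shift, the same inputs keep this larger set invariant for disturbances in $W\times D^\delta$. The errors change $\psi-\mu$ by at most $\sigma$ and the left side of (8) by at most $2\delta$. The coordinate bounds hold because $2\delta\le1/2$. Hence this set is a nonempty RCIS with margins $(\delta,\varepsilon)$.

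(b) Run the adversary's strategy at times $1,\dots,H$, with independent uniform digits at times $2,\dots,H$. Every check holds, so (7) gives $\rho(H)\ge r_i-H\sigma$ for tester $i$.

For a bank, (7) gives $\bar\beta(1)\le\theta+\sigma$. For $h\ge2$ it gives $\bar\beta(h)\le\beta(h-1)[z]+\sigma$, where $z$ is the digit at time $h$. By causality, $\beta(h-1)$ is independent of $z$. Therefore $\mathbb E\bar\beta(H)\le\theta+H\sigma$.

By (8) at time $H+1$, the testers' mean of $\rho(H)$ exceeds the banks' mean of $\bar\beta(H)$ by at most $2\varepsilon+4\delta$. Taking expectations bounds the mean of $r_i$ by $\theta+2H\sigma+2\varepsilon+4\delta$. Since $4\delta\le\sigma$, the claim follows. ∎

**Proof of Lemma 1.** (a) By interpolation, $c$ extends to a polynomial $P$ on $\mathbb F^T$ of degree less than $b$ in each variable. In step $h\le T$, give a chain with address $\alpha$ the polynomial

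$$q_h(X)=P(a_1,\dots,a_{h-1},X,\alpha_{h+1},\dots,\alpha_T).$$

In step $H$, announce the verdict $P(a_1,\dots,a_T)$. The claim is $c(\alpha)$, and (9) holds.

(b) Let $q_h$ and $\tilde q_h$ be the polynomials of the two chains, and suppose that both chains are consistent. Then $q_T(a_T)=\tilde q_T(a_T)$. Let $h$ be the first index with $q_h(a_h)=\tilde q_h(a_h)$.

We have $q_h(\alpha_h)\neq\tilde q_h(\alpha_h)$. For $h=1$ this is the hypothesis, and for $h>1$ it follows from (9). Thus $a_h$ is a root of a nonzero polynomial of degree less than $b$ that was fixed before $a_h$ was drawn. For each $h$, this has probability less than $b/p$. A union bound finishes the proof. ∎

**Proof of Theorem 5.** Use the polynomial game with $k=1$, where $p$ is the power of two in $[16Tb,32Tb)$. For each address $\alpha\in I^T$, create two testers:

- a *sender*, whose first check is that its claim equals $q_0(0)$ and lies in $\{0,1\}$;
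- a *receiver*, for which version $v$ of the first check is that its claim equals $v$.

Including the banks, $N=4b^T$. Set $\theta=17/32$ and $\varepsilon=1/128$. We first prove the conclusions assuming

$$3H\sigma\le1/64. \tag{15}$$

The defender gives each receiver a version different from its sender's value $q_0(0)$. By Lemma 1(b), both members of a pair survive with probability at most $1/16$. The expected number of survivors in a pair is therefore at most $17/16$, and the game has value at most $\theta$. Proposition 2(a) gives $C^{\delta,\varepsilon}\neq\emptyset$.

Suppose that a broadcast controller of rate $R$ is safe from some $x(0)$. For $c:I^T\to\{0,1\}$, give sender $\alpha$ the constant polynomial $c(\alpha)$ at time 0. Keep all other symbols at time 0 fixed, with phase 0.

The receivers' inputs $(y_{\alpha,0},y_{\alpha,1})_\alpha$ at time 0 depend on $c$ only through the message, so at most $2^R$ input vectors occur. Each of them has entries in $[-1/2,3/2]$ and satisfies $y_{\alpha,0}+y_{\alpha,1}\ge1-\sigma$.

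Let $\bar y(c)=b^{-T}\sum_\alpha y_{\alpha,c(\alpha)}$. For the input vector produced by $c$, Lemma 1(a), Proposition 2(b) and (15) give

$$\tfrac12\big(1+\bar y(c)\big)\le\tfrac{17}{32}+\tfrac1{64}+\tfrac1{64},\qquad\text{that is,}\qquad\bar y(c)\le\tfrac18.$$

Now fix one input vector and draw $c$ uniformly. Then $\bar y(c)$ is an average of $b^T$ independent terms, each varying by at most 2. Its expectation is at least $(1-\sigma)/2\ge3/8$. By Hoeffding's inequality [20],

$$\Pr[\bar y(c)\le1/8]\le\exp(-b^T/32).$$

Every $c$ must be served by some input vector. Hence $2^R\exp(-b^T/32)\ge1$, which gives $R\ge b^T/32=N/128$.

It remains to choose parameters satisfying (15).

(a) Use the table encoding with $T=\lfloor1/(8000\delta)\rfloor$ and $b=\lfloor\sqrt m\rfloor$. By (10), $3H\sigma\le120T\delta\le1/64$. Since $T\le\sqrt m/8000$, we have $p\le m$. Both $K$ and the state dimensions are at most $13Tp^2\le m^3$.

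(b) Take $b=2$ and identify $\mathbb F$ with $\{0,1\}^e$ as a set. We draw each $a_h$ over $e$ consecutive steps, so that $Z=\{0,1\}$ and $H=eT+1$.

A private symbol now consists of a polynomial and the list of bits drawn so far for the current field element. The checks require this list to be empty whenever a new polynomial is due. At each intermediate step, they require the polynomial to be copied and the new bit to be appended. When the last bit arrives, the corresponding equation of (9) is checked. A surviving tester's polynomial is thus fixed before any bit of $a_h$ is drawn. Lemma 1 and the argument above therefore remain valid.

Since $H+1\le p^2/2$, both alphabets have at most $J=p^3$ symbols. Number them from 0, and encode symbol $j$ as $(j/J,j^2/J^2)$. For each $j_0$, the quantity $(j-j_0)^2$ is an affine $3J^2$-Lipschitz function of this encoding. A sum of at most four such functions singles out any tuple of stored symbols. Hence we may take $\Lambda=12p^6$, and

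$$3H\sigma\le42\,\delta p^8\le42\,\delta(64T)^8.$$

Choose the largest $T$ for which the right side is at most $1/64$. Then $T=\Theta(\delta^{-1/8})$, $N=4\cdot2^T$ and $K\le p^3\le1/\delta$. Each subsystem has at most 4 inputs and $2(4+2+2)=16$ states. ∎

**Proof of Theorem 6.** For the upper bound, apply Theorem 3 with $\varepsilon=\delta$ and test whether $C$ is empty by linear programming. Under the stated bounds, $\log\Gamma=(1/\delta)^{O(1/\delta)}$. The program can be written and solved in time polynomial in $\Gamma$ and the input length.

For the lower bound, we use the PCP theorem [21] in the following form. There are a rational $\gamma\in(0,1)$ and a polynomial-time map from 3-CNF formulas $\varphi$ to formulas $\varphi'$ with three literals per clause. If $\varphi$ is satisfiable, so is $\varphi'$. Otherwise, every assignment satisfies at most a fraction $1-\gamma$ of the clauses of $\varphi'$.

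Let $T\ge2$ be the least integer such that $T^T$ is at least the length of $\varphi'$. Set $b=T$, and let $p$ be the power of two in $[9T^2/\gamma^2,18T^2/\gamma^2)$. Give the variables distinct addresses in $I^T$.

Create one tester for each of the $N_1$ clauses, with one chain per literal at the address of its variable. Its first check is that the three claims are bits that satisfy the clause. There are no receivers. Use the table encoding, with

$$\theta=1-\gamma/2,\qquad\delta=\varepsilon=\gamma/(1000T).$$

Each $D_i$ is given by at most $p^{3b}=T^{O(T)}$ points, and each $S_i$ by $T^{O(1)}$ inequalities. Since $T^T$ is polynomial in the length of $\varphi$, the construction takes polynomial time. By (10), the bounds $n,m,K,\log_2\nu\le\delta^{-5}$ hold.

Suppose that $\varphi$ is satisfiable. If $C_{max}$ were nonempty, a safe causal controller would exist. Applying Lemma 1(a) to a satisfying assignment of $\varphi'$, and then Proposition 2(b), would give

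$$1\le1-\gamma/2+122\,T\delta<1.$$

Hence $C_{max}=\emptyset$.

Suppose instead that $\varphi$ is unsatisfiable, and fix steps 0 and 1. Let $n_\alpha$ be the number of chains with address $\alpha$, so that $\sum_\alpha n_\alpha=3N_1$. Let $Y_\alpha^v$ count those that are consistent and claim $v\in\{0,1\}$. Since $Tb/p\le\gamma^2/9$, Lemma 1(b) gives

$$\mathbb E\min\{Y_\alpha^0,Y_\alpha^1\}\le\sqrt{\mathbb E[Y_\alpha^0Y_\alpha^1]}\le\sqrt{\frac{\gamma^2}9\cdot\frac{n_\alpha^2}4}=\frac{\gamma n_\alpha}6.$$

After a play, assign to each variable a bit $v$ that maximizes $Y_\alpha^v$. Every survivor either has its clause satisfied by this assignment or owns a consistent chain that claims the other bit. The expected number of survivors is therefore at most

$$(1-\gamma)N_1+\gamma N_1/2=\theta N_1.$$

By Proposition 2(a), $C^{\delta,\delta}\neq\emptyset$.

Finally, $(1/\delta)^{o(1/\delta)}=T^{o(T)}=|\varphi|^{o(1)}$. An algorithm with the excluded running time would thus decide 3-SAT in time $2^{|\varphi|^{o(1)}}$. After repeated clauses are removed, $|\varphi|$ is polynomial in the number of variables, so this contradicts ETH. ∎
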